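\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Cancellation in Barycentric Hermite Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose $n_k$ items of Hermite data are given at the $k$-th of $K$ real grid
points, and let $n=\min n_k$. Both barycentric forms of the interpolant rest
on one partial fraction sum. Its condition number $\kappa$, maximized over
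the interval spanned by the grid, measures the worst-case effect of relative
errors in the barycentric weights. We prove that $\kappa\geq e^{cn-4}$ for
every real grid and all multiplicities, unless $K-1$ is a power of two. The
constant $c>0$ is absolute but not explicit. If $K-1$ is a power of two, there
are grids, in general with very unequal multiplicities, for which $n$ is
arbitrarily large and $\kappa$ is arbitrarily close to $1$. For equal
multiplicities, $\kappa\geq e^{n/100-4}$ on every real grid with $K\geq4$.
For Chebyshev points we find the exact exponential rate of cancellation at
$z=\pm1$. It tends to $1/|\cos(\pi/\sqrt2)|\approx1.651$ as $K\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

If a value and a slope are given at each of the points $-1,0,1$, the
barycentric weights are the coefficients in
\begin{equation}
\frac{1}{z^2(z^2-1)^2}=\frac{1}{4(z+1)^2}+\frac{3}{4(z+1)}+\frac1{z^2}
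+\frac{1}{4(z-1)^2}-\frac{3}{4(z-1)}.\label{eq:example}
\end{equation}
None of the five terms is negative between $-1$ and $1$. Small relative errors
in the weights therefore cause only a small relative error in the sum. The
same is true if the multiplicity $2$ is replaced by any even number. This
paper determines the numbers of grid points for which such behavior, or
anything close to it, is possible at high multiplicity. They are
$2,3,5,9,17,33,\ldots$

\textbf{Condition number of the barycentric forms. }We follow the notation of
Sadiq and Viswanath \cite{SV}. Let $z_1<\cdots<z_K$ be real, with $K\geq2$,
and let the derivatives $f_{k,s}$ of orders $0\leq s<n_k$ be given at $z_k$.
Throughout, $n=\min_k n_k$. Put $\pi^*(z)=\prod_k(z-z_k)^{n_k}$. The weights
$w_{k,r}$ are the partial fraction coefficients of $1/\pi^*$, so that
\begin{equation}
1=\sum_{k=1}^K\sum_{r=0}^{n_k-1}b_{k,r}(z),\qquad
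b_{k,r}(z)=w_{k,r}\,\pi^*(z)(z-z_k)^{r-n_k}.\label{eq:one}
\end{equation}
The first barycentric form of the Hermite interpolant is
\begin{equation}
\pi(z)=\sum_{k=1}^K\sum_{s=0}^{n_k-1}\frac{f_{k,s}}{s!}(z-z_k)^s
\sum_{r=0}^{n_k-s-1}b_{k,r}(z).\label{eq:first}
\end{equation}
The second form is the quotient of the sums in \eqref{eq:first} and
\eqref{eq:one}, with the factor $\pi^*(z)$ cancelled. Define
\[
B_k(z)=\sum_{r=0}^{n_k-1}|b_{k,r}(z)|,\qquad B(z)=\sum_{k=1}^KB_k(z),\qquad
\kappa=\max_{z_1\leq z\leq z_K}B(z)\geq1.
\]
If every $n_k$ is $1$, then $\kappa$ is the Lebesgue constant. In general,
suppose the weights carry relative errors of size at most $u<1$. The
worst-case error of the first form for the function $1$ is then $u\kappa$, and
the second form can have a pole in $[z_1,z_K]$ as soon as $u\kappa>1$
(Lemma \ref{lem:meaning}).

\textbf{Lower bounds and their exceptions. }Sadiq and Viswanath compute the
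weights by the method of Butcher et al.\ \cite{Butcher}. They report accurate
results with multiplicities as high as $48$, and they recommend the second form
for general use. In their analysis the main obstacle to a proof of stability
is the lack of good error bounds for the weights \cite[Section 5]{SV}. Since
$\kappa$ does not depend on the algorithm for the weights, it limits what such
bounds can deliver. The following theorem gives that limit when the grid and
the multiplicities may both be chosen freely.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $K-1$ is not a power of two, then $\kappa\geq e^{cn-4}$ for every
real grid of $K$ points and every choice of multiplicities.
\item[(b)] If $K-1=2^q$ with $q\geq0$, then for every $n_0$ and every $\eta>0$
there is a real grid of $K$ points, with multiplicities all at least $n_0$,
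for which $\kappa\leq1+\eta$.
\end{enumerate}
\end{thm}

The grids we construct for (b) are clustered like a Cantor set. For $K\geq5$
their multiplicities are very unequal, and this cannot be avoided.

\begin{thm}\label{thm:equal}
Let the grid be real with $K\geq4$.
\begin{enumerate}
\item[(a)] If $n_1=\cdots=n_K=n$, then $\kappa\geq e^{n/100-4}$.
\item[(b)] For every $A\geq0$ there is a $c_A>0$, depending on $A$ alone, such
that $\max_kn_k\leq K^An$ implies $\kappa\geq e^{c_An-4}$.
\end{enumerate}
\end{thm}

Each of these lower bounds is proved for a single $B_k(z)$. The exponents have
the right order in $n$, because Chebyshev points give $\kappa\leq2K\,3^n$. The
number $1/100$ cannot be raised to $1/13$. The constants $c$ and $c_A$ come
from a compactness argument, and we have no numerical values for them.

The reason for the cancellation is as follows. The sum
$\sum_r|w_{k,r}||z-z_k|^{r-n_k}$ is symmetric about $z_k$, and near $z_k$ it
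is at least a fixed fraction of $1/|\pi^*|$ on either side (Section 2). Thus
$B_k$ is large unless $|\pi^*|$ is nearly symmetric about $z_k$. With equal
multiplicities this cannot happen at both $z_2$ and $z_3$ (Section 3). With
arbitrary multiplicities, near symmetry about every interior grid point
forces the $K-1$ critical points between the grid points to be the leaves of a
perfect binary tree (Section 4). Section 5 builds a grid for each such tree.

\textbf{Earlier work on stability. }For Lagrange interpolation, the role of
the Lebesgue constant in the error of the second form is known from Higham
\cite{Higham} and from Mascarenhas and Camargo \cite{MC}. Fuda, Campagna and
Hormann \cite{FCH} give upper bounds for general quotients of sums. For the
barycentric Hermite forms, which go back to Schneider and Werner \cite{SW},
Xiang and He \cite{XH} compute the weights quickly at Jacobi points and address
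overflow. Navarrete and Viswanath \cite{NaV} analyze rounding errors in the
related problem of inverting a power series. Nevanlinna and Vesanen \cite{NeV}
study numerically how the evaluation of a Hermite basis polynomial behaves as
the multiplicity grows.

The closest lower bounds that we know concern the Newton form. Camargo
\cite{Camargo} proved that its condition number, in the sense of Carnicer,
Khiar and Pe\~na \cite{CKP}, is exponential in the degree for all monotonically
ordered real nodes. An analogue for the circle appears in \cite{DNP}. Those
bounds depend on the ordering, which plays no part in the barycentric forms.
We know of no earlier lower bound for the barycentric Hermite forms that is
exponential in the multiplicity and holds over all grids.

\section{Size of the barycentric terms}

We first record what $B$ measures. Replace each weight by
$w_{k,r}(1+\epsilon_{k,r})$, where $|\epsilon_{k,r}|\leq u<1$, and let all
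other arithmetic be exact.

\begin{lem}\label{lem:meaning}
Let $z$ be real.
\begin{enumerate}
\item[(a)] Over all such perturbations, and all data with $|f_{k,0}|\leq1$ and
zero derivatives, the largest error of the first form at $z$ is $uB(z)$. It is
attained for the function $1$.
\item[(b)] If the data at $z_k$ vanish, $\pi(z)\neq0$ and $uB_k(z)<1$, some
perturbation gives the second form a relative error of at least $uB_k(z)$ at
$z$.
\item[(c)] If $u\kappa<1$, the perturbed second form has no pole in
$[z_1,z_K]$. If $u\kappa>1$, some perturbation gives it a pole there when
$f_{1,0}=1$ and all other data are zero.
\end{enumerate}
\end{lem}

\begin{proof}
The error in (a) is $\sum f_{k,0}\epsilon_{k,r}b_{k,r}(z)$. For (b), perturb
only the weights at $z_k$, with $\epsilon_{k,r}=-u\sign b_{k,r}(z)$. The second
form becomes $\pi(z)/(1-uB_k(z))$.

For (c), the perturbed sum \eqref{eq:one} is at least $1-uB(z)$. If $uB(z)>1$,
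then $z$ is not a grid point, and $\epsilon_{k,r}=-\sign b_{k,r}(z)/B(z)$ makes
the sum vanish. Should the numerator vanish too, change $\epsilon_{1,0}$ and
$\epsilon_{2,0}$ slightly in such a way that the denominator stays zero.
\end{proof}

Let $P=|\pi^*|$ and $U=\log P$ on the real line. The function
\[
U'(z)=\sum_{j=1}^K\frac{n_j}{z-z_j}
\]
decreases from $+\infty$ to $-\infty$ on $(z_k,z_{k+1})$. Call its zero there
$\xi_k$, and set $\xi_0=-\infty$ and $\xi_K=+\infty$. Define
\[
d_k^+=\xi_k-z_k,\qquad d_k^-=z_k-\xi_{k-1},\qquad\rho_k=\min(d_k^+,d_k^-).
\]
For either sign $\sigma$, the function $P(z_k+\sigma t)$ increases for
$0<t<d_k^\sigma$.

Fix $k$. As in \cite[Section 2]{SV}, we have $w_{k,r}=w_{k,0}\I_r$, where
\[
H(y)=\prod_{j\neq k}\Bigl(1-\frac{y}{z_j-z_k}\Bigr)^{-n_j}
=\sum_{r\geq0}\I_ry^r.
\]
Let $G_j$ be independent gamma random variables of shape $n_j$ and scale $1$,
and put $X=\sum_{j\neq k}G_j/(z_j-z_k)$. Then $H(y)=\Ex e^{yX}$ as long as
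$y/(z_j-z_k)<1$ for all $j\neq k$. Hence
\begin{equation}
\I_r=\Ex X^r/r!.\label{eq:moment}
\end{equation}

\begin{rem*}
By \eqref{eq:moment}, $\I_r\geq0$ for even $r$. This is a theorem of Hunter
\cite{Hunter}. Its proof by moments is also known; see the survey \cite{BCG}.
\end{rem*}

The density of $X$ is a convolution of log-concave densities and is therefore
log-concave. We shall use Gr\"unbaum's inequality in the following form
\cite{Grunbaum,LV}: a real random variable with a log-concave density lies on
each side of its mean with probability at least $1/e$.

\begin{lem}\label{lem:size}
Let $z\neq z_k$ be real, let $t=|z-z_k|$, and let $t_\sigma=\min(t,d_k^\sigma)$
for $\sigma=\pm$. Then
\begin{equation}
B_k(z)\leq\frac{P(z)}{P(z_k+t_+)}+\frac{P(z)}{P(z_k-t_-)}.\label{eq:upper}
\end{equation}
For each sign $\sigma$ with $t\leq d_k^\sigma$,
\begin{equation}
B_k(z)\geq e^{-4}\frac{P(z)}{P(z_k+\sigma t)}.\label{eq:lower}
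\end{equation}
\end{lem}

\begin{proof}
Put $S=\sum_{r<n_k}|\I_r|t^r$. We have
\[
B_k(z)=P(z)|w_{k,0}|\,t^{-n_k}S,\qquad
\frac1{P(z_k+\sigma t_\sigma)}=|w_{k,0}|\,t_\sigma^{-n_k}H(\sigma t_\sigma).
\]
If $\sigma$ is the sign of $X$, then
$\sum_{r<n_k}(t|X|)^r/r!\leq(t/t_\sigma)^{n_k}e^{\sigma t_\sigma X}$. Summing
the right side over both signs and taking expectations gives
\eqref{eq:upper}.

For \eqref{eq:lower} we must show that $S\geq e^{-4}H(\sigma t)$. Let $m$ be
the largest even integer below $n_k$, and let
$C(y)=1+y^2/2!+\cdots+y^m/m!$. We claim that
\begin{equation}
C(y)\geq e^{y-3}\quad\text{for}\quad y\leq m+2.\label{eq:cosh}
\end{equation}
This is clear for $y\leq0$. For $y>0$, the function
$e^{-y}\sum_{r\leq m}y^r/r!$ is the probability that a gamma variable of shape
$m+1$ exceeds $y$. It is decreasing, and it is at least $1/e$ at $y=m+1$ by
Gr\"unbaum's inequality. Since the sum increases with $y$, the function is at
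least $e^{-2}$ at $y=m+2$. By the inequality of the arithmetic and geometric
means, each odd term $y^r/r!$ is at most $2^{-1/2}$ times the sum of its two
neighbors. Thus $\sum_{r\leq m}y^r/r!\leq(1+\sqrt2)C(y)\leq e\,C(y)$, and
\eqref{eq:cosh} follows.

Let $Y=\sigma tX$, and let $\widetilde\Ex$ denote expectation after the density
of $Y$ has been multiplied by $e^y/H(\sigma t)$. The new density is again
log-concave. Because $t\leq d_k^\sigma$, its mean satisfies
\[
\widetilde\Ex Y=t\frac{d}{dt}\log H(\sigma t)
=n_k-t\frac{d}{dt}U(z_k+\sigma t)\leq n_k\leq m+2.
\]
So $Y\leq m+2$ with probability at least $1/e$ under the new density. Keeping
only the even terms of $S$ and using \eqref{eq:cosh}, we get
\[
S\geq\Ex\,C(Y)=H(\sigma t)\,\widetilde\Ex\bigl[e^{-Y}C(Y)\bigr]
\geq e^{-4}H(\sigma t).\qedhere
\]
\end{proof}

An index $k$ is \emph{interior} if $1<k<K$. For $K\geq3$, define the
\emph{asymmetry} of the grid by
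\[
\Delta=\max_{1<k<K}\ \max_{0<t\leq\rho_k}\bigl|U(z_k+t)-U(z_k-t)\bigr|.
\]
Applying \eqref{eq:lower} at whichever of $z_k\pm t$ has the larger value of
$P$, we find
\begin{equation}
\kappa\geq\max_k\max_{z_1\leq z\leq z_K}B_k(z)\geq e^{\Delta-4}.
\label{eq:kappaDelta}
\end{equation}
The lower bounds in Theorems \ref{thm:main} and \ref{thm:equal} will follow
from lower bounds for $\Delta/n$.

\section{Equal multiplicities}

In this section $n_1=\cdots=n_K=n$ and $V=U/n=\sum_j\log|z-z_j|$. Near symmetry
about $z_2$ requires $z_3$ to be roughly the mirror image of $z_1$, with the
remaining points far away. That arrangement is far from symmetric about $z_3$.

\begin{proof}[Proof of Theorem \ref{thm:equal}(a)]
Suppose that $\Delta\leq n/100$. After an affine change of variable, $z_1=-1$
and $z_2=0$. Put $x_j=1/z_j$ for $j\geq3$, and $p=\sum_{j\geq3}x_j$. For
$0<t\leq\rho_2$, the quantity
\[
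D(t)=\tfrac12\bigl(V(-t)-V(t)\bigr)=\sum_{j\geq3}\artanh(x_jt)-\artanh t
\]
satisfies $|D(t)|\leq0.005$.

We first show that $\rho_2\geq1/2$. Since $V'(-1/2)<0$, we have $d_2^->1/2$.
For $0<t<1/p$,
\[
V'(t)\geq\frac1t+\frac1{1+t}-\frac{p}{1-pt}.
\]
If $p\geq8/7$, then $t=1/(2p)\leq7/16$ has $V'(t)>0$. Hence $t\leq\rho_2$ and
$D(t)\geq1/2-\artanh(7/16)>0.03$, which is impossible. So $p<8/7$. It follows
that $V'(1/2)>0$ and $\rho_2\geq1/2$.

From $D(1/4)\leq0.005$ we get $p\leq4\artanh(1/4)+0.02<1.042$. The function
$g(x)=\artanh(x/2)-2\artanh(x/4)$ has a power series with nonnegative
coefficients that starts at $x^3$, and $g(1)>0.0384$. Moreover
\[
\sum_{j\geq3}g(x_j)-g(1)=D(1/2)-2D(1/4)\geq-0.015.
\]
If $x_3\leq3/4$, the left side is at most
$(\tfrac9{16}p-1)g(1)<-0.0158$. Therefore $x_3>3/4$. This gives
$0.95<z_3<4/3$ and $\sum_{j\geq4}x_j<0.3$, so that
\[
\sum_{j\geq4}\frac1{z_j-z_3}=\sum_{j\geq4}\frac{x_j}{1-z_3x_j}\leq\frac12,
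\qquad\frac1{z_3-z_2}+\frac1{z_3-z_1}>1.
\]
The index $3$ is interior because $K\geq4$. For $t=1/10$ these bounds give
$V'(z_3-t)<0<V'(z_3+t)$, so $t\leq\rho_3$. Since $\artanh$ is superadditive on
$[0,1)$,
\[
\tfrac12\bigl(V(z_3+t)-V(z_3-t)\bigr)\geq t-\artanh(t/2)>0.04.
\]
This contradicts $\Delta\leq n/100$. Now apply \eqref{eq:kappaDelta}.
\end{proof}

\begin{rem*}
Take the grid $\pm1,\pm a$ with $a=\sqrt2-1$. It is a scaled Chebyshev grid, so
$P$ has the same value at all three points $\xi_k$. On $0\leq t\leq a$ the
function
\[
\tfrac12\bigl(V(a+t)-V(a-t)\bigr)
=\artanh\frac t{2a}+\artanh\frac t{1+a}-\artanh\frac t{1-a}
\]
is concave, exceeds $-0.031$ at both ends, and is at most
$0.208t-0.954t^3<0.0375$. Every finite $d_k^\pm$ is at most $a$. So
\eqref{eq:upper} gives $\kappa\leq8e^{0.075n}$, and $1/100$ cannot be replaced
by $1/13$.
\end{rem*}

The experiments in \cite{SV} use Chebyshev points and evaluate the interpolant
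on all of $[-1,1]$. At the ends of that interval Lemma \ref{lem:size} gives the
exact rate. Let $T_K$ be the Chebyshev polynomial, and let
$L_k=\sum_rb_{k,r}$ be the fundamental polynomial that multiplies $f_{k,0}$.

\begin{prop}\label{prop:cheb}
Let the grid consist of the zeros of $T_K$, each with multiplicity $n$, and put
$\gamma_K=1/|T_K(2\cos(\pi/2K)-1)|$. Then $B(z)\leq2K\,3^n$ on $[-1,1]$, and
\[
e^{-4}\gamma_K^n\leq B(\pm1)\leq\gamma_K^n+2K,\qquad\text{whereas}\qquad
\sum_{k=1}^K|L_k(\pm1)|\leq4K.
\]
As $K\to\infty$, $\gamma_K\to1/|\cos(\pi/\sqrt2)|\approx1.651$.
\end{prop}

\begin{proof}
Here $P$ is a multiple of $|T_K|^n$. Write $\theta=\pi/2K$, $z_k=\cos\alpha$ and
$z=\cos\phi$, with angles in $[0,\pi]$. In \eqref{eq:upper}, either
$|T_K(z_k+\sigma t_\sigma)|\geq1$, or else $t_\sigma=t$ and
$z_k+\sigma t=\cos\psi$ with
$|\psi-\alpha|\leq\theta\leq\min(\alpha,\pi-\alpha)$. In the second case the
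concavity of the sine gives
\[
\tfrac12|\phi-\alpha|\sin\alpha\leq t\leq\tfrac32|\psi-\alpha|\sin\alpha.
\]
Hence $|T_K(z)|=|\sin K(\phi-\alpha)|\leq3\sin K|\psi-\alpha|
=3|T_K(\cos\psi)|$. This proves $B(z)\leq2K\,3^n$.

By symmetry it remains to consider $z=1$. The mirror image of $1$ in
$z_K=\cos\theta$ is $2\cos\theta-1\geq\cos2\theta=\xi_{K-1}$. Lemma
\ref{lem:size} therefore gives $e^{-4}\gamma_K^n\leq B_K(1)\leq\gamma_K^n+1$.
Any other grid point is $\cos(2j-1)\theta$ with $2\leq j\leq K$, and
\[
\cos(2j-1)\theta\leq\cos(3j\theta/2)\leq\cos^2j\theta.
\]
(The last difference equals $(1-v)(1+4v-4v^3)$ with $v=\cos(j\theta/2)$.) So
the mirror image of $1$ in that point is at most $\cos2j\theta$. Thus
$|T_K|\geq1$ at both points in the denominators of \eqref{eq:upper}, and
$B_k(1)\leq2$ for $k<K$. The bounds follow, since $|L_k|\leq B_k$ and
$L_K=1-\sum_{k<K}L_k$. Finally,
$\arccos(2\cos\theta-1)\sim\sqrt2\,\theta$ gives the limit of $\gamma_K$.
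\end{proof}

For $K=512$ and $n=48$ we have $\gamma_K^n\approx3\times10^{10}$, so that
$u\gamma_K^n\approx3\times10^{-6}$ in double precision. With these parameters,
errors of about $10^{-7}$ were observed for the first form at $z=\pm1$
\cite[Section 4]{SV}. They were ascribed there to the rapid growth of the
fundamental polynomials outside the interval. Proposition \ref{prop:cheb} shows
that cancellation within the formula is large enough to produce errors of that
size. It also shows that the sensitivity of $\pi(\pm1)$ to the function values
stays bounded as $n$ grows.

\section{Arbitrary multiplicities}

Throughout this section we consider a sequence of grids with multiplicities,
indexed by $\nu$, such that
\begin{equation}
K\geq4\quad\text{and}\quad\Delta/n\to0.\label{eq:standing}
\end{equation}
The number $K$ may vary with $\nu$ and need not be bounded. We shall prove that
$K-1$ is a power of two for all large $\nu$.

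Indices and scales may depend on $\nu$, and all $o(\cdot)$ estimates are
uniform in the indices. To prove such an estimate it is enough to choose the
indices arbitrarily and verify it along a subsequence of any given subsequence.
We therefore pass to subsequences freely.

\textbf{Limits of rescaled grids. }Rescaling $U'$ gives finite sums of the form
\begin{equation}
\Phi_\nu(s)=\sum_j\frac{\mu_j}{s-s_j},\qquad\mu_j>0,\quad s_j\in\R.
\label{eq:class}
\end{equation}
Such a sum decreases on every interval that is free of poles. If $\Phi$ is
analytic on $\C\setminus\R$, we call a real point \emph{regular} when $\Phi$
extends analytically to a disc around it, and \emph{singular} otherwise. The
next lemma is a form of the classical compactness of Pick functions.

\begin{lem}\label{lem:compact}
Let $\Phi_\nu$ have the form \eqref{eq:class}, with no poles in an open
interval $E$.
\begin{enumerate}
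\item[(a)] If $\Phi_\nu$ is bounded at two points of $E$, or if $\Phi_\nu$ and
$\Phi_\nu'$ are bounded at one point of $E$, then a subsequence converges on
$E$.
\end{enumerate}
If $\Phi_\nu$ converges pointwise on $E$, it converges locally uniformly on
$E\cup(\C\setminus\R)$ to an analytic function $\Phi$, and the following hold.
\begin{enumerate}
\item[(b)] If an open interval is free of poles along a subsequence, then
$\Phi$ is regular on it and that subsequence converges to $\Phi$ on it. In
particular, the distance from a singular point to the poles of $\Phi_\nu$ tends
to $0$.
\item[(c)] If poles with residues at least $1$ converge to $s_*$ along a
subsequence, then $s_*$ is singular.
\end{enumerate}
\end{lem}

\begin{proof}
If $a\pm h\in E$ with $h>0$, then
\[
\Phi_\nu(a-h)-\Phi_\nu(a+h)=\sum_j\frac{2h\mu_j}{(a-s_j)^2-h^2}
\geq2h|\Phi_\nu'(a)|.
\]
So the first hypothesis of (a) implies the second. If $s\in\C$ has distance
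$\delta>0$ from the poles, then $|a-s_j|/|s-s_j|\leq1+|s-a|/\delta$, and hence
\[
|\Phi_\nu(s)-\Phi_\nu(a)|\leq|s-a|\bigl(1+|s-a|/\delta\bigr)|\Phi_\nu'(a)|.
\]
The sequence is therefore locally bounded on the connected open set formed by
$\C\setminus\R$, $E$, and any other interval free of poles. The theorems of
Montel and Vitali give everything except (c). For (c), note that
$-\operatorname{Im}\Phi_\nu(s_j+iy)\geq\mu_j/y$ for $y>0$. In the limit,
$|\Phi(s_*+iy)|\geq1/y$.
\end{proof}

The hypothesis $\Delta/n\to0$ enters only through the next lemma. It says that
a limit seen on one side of an interior grid point is also seen on the other.

\begin{lem}\label{lem:mirror}
Let $k$ be interior, and let $a\in\R$, $h>0$ and $\lambda\geq n$, all depending
on $\nu$. Put
\[
\Phi_\nu(s)=\frac h\lambda U'(a+hs),\qquad
\Psi_\nu(s)=-\frac h\lambda U'(2z_k-a-hs).
\]
Suppose $E$ is a fixed open interval with $a+hE\subset(z_k,z_k+\rho_k)$ for
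large $\nu$, and $\Phi_\nu\to\Phi$ on $E$. Then $\Psi_\nu\to\Phi$ on $E$, and
hence on $\C\setminus\R$.
\end{lem}

\begin{proof}
Both functions have the form \eqref{eq:class}, with residues $n_j/\lambda$ and
no poles in $E$. Their integrals over any subinterval of $E$ differ by at most
$2\Delta/\lambda$, which tends to $0$. Since $\Psi_\nu$ decreases,
$\Psi_\nu(s)$ lies between its averages over $[s,s+\epsilon]$ and
$[s-\epsilon,s]$. These converge to the averages of the continuous function
$\Phi$. Let $\epsilon\to0$.
\end{proof}

For interior $k$, call $J_k=[\xi_{k-1},\xi_k]$ the \emph{cell} of $z_k$, and let
$\ell_k$ be its length. Let $\delta_k$ be the distance from the set
$\{\xi_{k-1},\xi_k\}$ to the grid. Then $\delta_k\leq\rho_k$, and $\delta_k$
may be far smaller than $\rho_k$. Each interior grid point is centered in its
cell even on this finer scale.

\begin{lem}\label{lem:center}
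For interior $k$, $d_k^+-d_k^-=o(\delta_k)$. In particular
$\ell_k=(2+o(1))\rho_k$.
\end{lem}

\begin{proof}
Reflecting the grid if necessary, assume $\rho_k=d_k^+$. In Lemma
\ref{lem:mirror} take $a=\xi_k$, $\lambda=n$ and $h=(n/|U''(\xi_k)|)^{1/2}$.
Since every $n_j\geq n$, the distance from $\xi_k$ to the grid is at least $h$.
So $\Phi_\nu$ has no poles in $(-1,1)$. Also $\Phi_\nu(0)=0$ and
$\Phi_\nu'(0)=-1$. A subsequence converges to a function $\Phi$ that is regular
on $(-1,1)$, with $\Phi(0)=0$ and $\Phi'(0)=-1$. Taking $E=(-1,0)$ gives
$\Psi_\nu\to\Phi$.

The residues of $\Psi_\nu$ are at least $1$. By Lemma \ref{lem:compact}(c),
$\Psi_\nu$ has no poles in $[-1/2,1/2]$ for large $\nu$. By Lemma
\ref{lem:compact}(b), it has a zero $s_\nu\to0$. The interval with center
$z_k-d_k^+$ and radius $h/2$ contains no grid point, and its center lies in
$(z_{k-1},z_k)$. The zero $z_k-d_k^+-hs_\nu$ of $U'$ is therefore $\xi_{k-1}$.
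Thus $d_k^--d_k^+=hs_\nu$, and $\delta_k\geq h/3$ for large $\nu$.
\end{proof}

The \emph{profile} at an interior index $k$ is the function
$(\rho_k/n_k)U'(z_k+\rho_ks)$ of $s$.

\begin{lem}\label{lem:profile}
Every sequence of profiles has a subsequence that converges on $(0,1)$. The
limit is odd and is singular at $0$. Moreover, for interior $k$,
\begin{equation}
\sum_{j\neq k}\frac{n_j\rho_k^2}{(z_j-z_k)^2-\rho_k^2}\leq n_k,\label{eq:mass}
\end{equation}
and all terms of this sum are positive.
\end{lem}

\begin{proof}
A profile $\Phi_\nu$ has no pole in $[-1,1]$ other than $0$, where its residue
is $1$. It satisfies $\Phi_\nu(-1)\leq0\leq\Phi_\nu(1)$. Written out, the
inequality $\Phi_\nu(-1)\leq\Phi_\nu(1)$ is \eqref{eq:mass}. The function
$\Phi_\nu(s)-1/s$ decreases on $[-1,1]$, so it lies between $-1$ and $1$ there.
Lemma \ref{lem:compact} gives a limit that is singular at $0$. Lemma
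\ref{lem:mirror}, with $a=z_k$ and $E=(0,1)$, shows that the limit is odd.
\end{proof}

\textbf{Separation of the cells. }Fix $R\geq6$. Call distinct interior indices
$j,k$ an \emph{$R$-close pair} if $|z_j-z_k|\leq R\min(\ell_j,\ell_k)$. A
\emph{run} is a set of consecutive interior indices.

Suppose a run contains no $R$-close pair, and $J_m$ is its longest cell. We
claim that
\begin{equation}
\sum_{j\text{ in the run},\ j\neq m}\ell_j\leq\frac{4\ell_m}{R-2}\leq\ell_m.
\label{eq:run}
\end{equation}
Use induction on the size of the run. If the part to the left of $m$ is not
empty, let $J_j$ be its longest cell. That part has total length at most
$2\ell_j$, so $R\ell_j<z_m-z_j\leq2\ell_j+\ell_m$. Its total length is
therefore at most $2\ell_m/(R-2)$. The same holds on the right, which proves
\eqref{eq:run}.

\begin{lem}\label{lem:close}
For each fixed $R\geq6$, there is no $R$-close pair when $\nu$ is large.
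\end{lem}

\begin{proof}
Otherwise, along a subsequence, choose an $R$-close pair $j<k$ with $j$ as
small as possible. By Lemma \ref{lem:center},
\[
\max(\rho_j,\rho_k)\leq z_k-z_j\leq3R\min(\rho_j,\rho_k)
\]
for large $\nu$. We may assume that $p_\nu=(z_k-z_j)/\rho_j\to p>0$, that
$\rho_k/\rho_j\to\tau>0$, and that the profiles $\Phi_\nu$ at $j$ converge to
$\Phi$. Apply Lemma \ref{lem:mirror} at $z_k$ with $a=z_j$, $h=\rho_j$,
$\lambda=n_j$ and $E=(p+\tau/3,p+2\tau/3)$. Convergence on $E$ holds by Lemma
\ref{lem:compact}(b). Since $\Psi_\nu(s)=-\Phi_\nu(2p_\nu-s)$, we obtain
$\Phi(s)=-\Phi(2p-s)$. As $\Phi$ is odd, it has period $2p$. It is therefore
singular at every integer multiple of $2p$.

Put $L=2p\rho_j$. By Lemma \ref{lem:compact}(b), there are grid points
\[
y_m=z_j-(m+o(1))L,\qquad m=0,1,\ldots,7.
\]
The indices of the grid points in $[y_6,y_1]$ are interior and less than $j$.
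They form a run whose cells have total length at least $(5+o(1))L$. Consecutive
grid points in $[y_7,y_0]$ are at most $(1+o(1))L$ apart, so each of these
cells has length at most $(2+o(1))L$. By \eqref{eq:run}, the run contains an
$R$-close pair. This contradicts the choice of $j$.
\end{proof}

\textbf{The tree of cells. }To a nonempty run $\{a,\ldots,b\}$ attach a binary
tree as follows. The root is an index $m$ with the longest cell. Its two
subtrees are those of $\{a,\ldots,m-1\}$ and $\{m+1,\ldots,b\}$. The tree of an
empty run $\{a,\ldots,a-1\}$ is a single leaf, labelled $\xi_{a-1}$. Starting
from $\{2,\ldots,K-1\}$, we get a tree whose internal vertices are the interior
indices and whose leaves are $\xi_1,\ldots,\xi_{K-1}$. Every internal vertex
has two children.

Each interior $m$ is the root of exactly one run $\{a,\ldots,b\}$ in this
construction. We call it the run of $m$ and write $S_m=[\xi_{a-1},\xi_b]$. An
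interior index adjacent to the run of $m$ is an ancestor of $m$. Since $R$ is
arbitrary in Lemma \ref{lem:close}, \eqref{eq:run} gives
\begin{equation}
|S_m\setminus J_m|=o(\rho_m).\label{eq:span}
\end{equation}
Thus both ends of $S_m$ are at distance $(1+o(1))\rho_m$ from $z_m$, and
$\rho_j=o(\rho_m)$ for every internal vertex $j$ below $m$.

\begin{prop}\label{prop:tree}
Under \eqref{eq:standing}, all leaves have the same depth when $\nu$ is large.
Moreover, $n_j=o(n_k)$ whenever the internal vertex $j$ is a child of $k$.
\end{prop}

\begin{proof}
If $j$ is a child of $k$, then $z_j\in S_k\setminus J_k$, so
$|z_j-z_k|=(1+o(1))\rho_k$. The second assertion now follows from
\eqref{eq:mass}.

For the first, it is enough to compare consecutive leaves $\xi_{k-1}$ and
$\xi_k$. Their lowest common ancestor is $k$. The vertices strictly between $k$
and $\xi_k$ are those whose run begins at $k+1$. Call this set $M^+$. The
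vertices strictly between $k$ and $\xi_{k-1}$ are those whose run ends at
$k-1$. Call this set $M^-$. We shall show that, for large $\nu$ and all $k$,
\begin{equation}
\text{each $m\in M^+$ has some $m'\in M^-$ with }
\tfrac13\leq\rho_{m'}/\rho_m\leq3.\label{eq:match}
\end{equation}
Of two members of $M^+$, one lies below the other, so their radii differ by a
factor greater than $9$ for large $\nu$. Hence \eqref{eq:match} gives
$|M^+|\leq|M^-|$. The reflected grid gives the reverse inequality, and the two
leaves have the same depth.

Suppose that \eqref{eq:match} fails for some $k$ and $m$ along a subsequence.
The left end of $S_m$ is $\xi_k$, so
\[
z_m-\xi_k=(1+o(1))\rho_m,\qquad\rho_m=o(\rho_k).
\]
In particular $\delta_k\leq(1+o(1))\rho_m$, and Lemma \ref{lem:center} gives
\begin{equation}
d_k^+-d_k^-=o(\rho_m).\label{eq:fine}
\end{equation}
Define $\Phi_\nu$ and $\Psi_\nu$ as in Lemma \ref{lem:mirror}, with $a=\xi_k$,
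$h=\rho_m$ and $\lambda=n_m$. Then $\Phi_\nu$ is the profile at $m$, translated
by $1+o(1)$. By Lemma \ref{lem:profile} we may assume that it converges to a
function $\Phi$ that is singular at $1$ and satisfies $\Phi(2-s)=-\Phi(s)$.

Now $U'>0$ on $(z_k,\xi_k)$, and $d_k^+/\rho_m\to\infty$. So $\Phi$ is regular
and nonnegative on $(-\infty,0)$. By its symmetry,
\begin{equation}
\Phi\text{ is regular and }\Phi\leq0\text{ on }(2,\infty).\label{eq:neg}
\end{equation}
By \eqref{eq:fine}, Lemma \ref{lem:mirror} applies with $E=(-2,-1)$, and
$\Psi_\nu\to\Phi$. The poles of $\Psi_\nu$ are the points
\[
\frac{2z_k-\xi_k-z_j}{\rho_m}=\frac{\xi_{k-1}-z_j}{\rho_m}+o(1).
\]
Since $\Phi$ is singular at $1$, there is an index $j\leq k-1$ with
\begin{equation}
\xi_{k-1}-z_j=(1+o(1))\rho_m.\label{eq:found}
\end{equation}

Suppose $j=1$ along a subsequence. The rightmost pole of $\Psi_\nu$ then tends
to $1$, so $\Psi_\nu$ is free of poles and positive on $(2,\infty)$. With
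\eqref{eq:neg}, this forces $\Phi=0$ on $(2,\infty)$ and hence everywhere. That
is impossible, because $\Phi$ is singular at $1$. So $j$ is interior for large
$\nu$.

Let $m'$ have the longest cell among $j,\ldots,k-1$. By \eqref{eq:found},
\[
\rho_{m'}\leq\xi_{m'}-z_{m'}\leq\xi_{k-1}-z_j=(1+o(1))\rho_m.
\]
Thus $\ell_{m'}<\ell_k$, and the run of $m'$ does not contain $k$. It does
contain $j,\ldots,k-1$, because an interior index adjacent to it is an ancestor
and has a strictly longer cell. Therefore $m'\in M^-$, and
\[
(1+o(1))\rho_m=\xi_{k-1}-z_j\leq|S_{m'}|=(2+o(1))\rho_{m'}.
\]
So $m'$ satisfies \eqref{eq:match} for large $\nu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(a) and \ref{thm:equal}(b)]
By \eqref{eq:kappaDelta}, it is enough to show that $\Delta/n$ has a positive
infimum over the class of grids in question. In both classes $K\geq4$. If the
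infimum were zero, the class would contain a sequence satisfying
\eqref{eq:standing}. By Proposition \ref{prop:tree}, for large $\nu$ all leaves
have a common depth $q$, and so $K-1=2^q$. This proves Theorem
\ref{thm:main}(a).

For Theorem \ref{thm:equal}(b), note that $q\geq2$ and $K\leq8^{q-1}$. A path
from the root to a leaf has $q$ internal vertices. For large $\nu$ the
multiplicity falls by a factor greater than $8^A$ from each of them to the
next. Hence $\max_kn_k>8^{A(q-1)}n\geq K^An$, contrary to the hypothesis.
\end{proof}

\section{Grids with almost no cancellation}

Suppose that all multiplicities are even. Then $\pi^*\geq0$ and $w_{k,0}>0$.
By \eqref{eq:moment}, $b_{k,r}\geq0$ for even $r$. For $k=1$ the variable $X$
is positive, and for $k=K$ it is negative, so $b_{1,r}$ and $b_{K,r}$ are
nonnegative on $[z_1,z_K]$ for every $r$. Since the terms sum to $1$,
\begin{equation}
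B(z)\leq1+2\sum_{1<k<K}\ \sum_{r\text{ odd}}|b_{k,r}(z)|
\qquad(z_1\leq z\leq z_K).\label{eq:odd}
\end{equation}
In \eqref{eq:example} the odd term at the middle point vanishes by symmetry. We
shall make the odd terms small at all interior points.

It is convenient to let a Gaussian stand in for the two end points until the
last step. Let $g$ be an entire function with a real zero $a$ of even
multiplicity $\mu$. Write the principal part of $1/g$ at $a$ as
$\sum_{r<\mu}w_r(y-a)^{r-\mu}$, and define
\[
\Omega_a[g](y)=\sum_{r<\mu,\ r\text{ odd}}\bigl|w_r\,g(y)(y-a)^{r-\mu}\bigr|.
\]
This quantity is unchanged if $g$ is multiplied by a nonzero constant. It is
also unchanged if the same real affine substitution is made in $g$, $a$ and
$y$. For $g=\pi^*$ and $a=z_k$ it is the inner sum in \eqref{eq:odd}.

\begin{lem}\label{lem:limit}
Let $Q$ be a polynomial whose zeros are real and of even multiplicity. Let
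$F_m$ be entire functions that converge to $e^{-y^2}$ locally uniformly in
$\C$. Suppose that $QF_m$ is bounded on sets $Y_m\subset\R$, uniformly for
large $m$. Then for each zero $a$ of $Q$,
\[
\limsup_{m\to\infty}\ \sup_{Y_m}\Omega_a[QF_m]\leq
\sup_\R\Omega_a[Qe^{-y^2}].
\]
\end{lem}

\begin{proof}
For large $m$ we have $F_m(a)\neq0$, and the coefficients $w_r$ of $QF_m$
converge to those of $Qe^{-y^2}$. So $\Omega_a[QF_m]$ converges to
$\Omega_a[Qe^{-y^2}]$ uniformly on $|y-a|\leq T$, for each $T\geq1$. On the
rest of $Y_m$ it is at most $C/T$, with $C$ independent of $m$ and $T$, because
every exponent $r-\mu$ is negative. Let $T\to\infty$.
\end{proof}

For large even $m$, the function $z^me^{-z^2}$ has two peaks, and each is
nearly Gaussian. A configuration that suits one Gaussian can therefore be
copied onto both peaks.

\begin{lem}\label{lem:double}
For all $q\geq0$, $n_0$ and $\epsilon>0$ there is an even polynomial $Q$ with
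exactly $2^q-1$ distinct zeros, all real and of even multiplicity at least
$n_0$, such that $\sup_\R\Omega_a[Qe^{-y^2}]<\epsilon$ at every zero $a$.
\end{lem}

\begin{proof}
For $q=0$ take $Q=1$. Given $Q$ for some $q$, let $m\geq n_0$ be even and put
\[
Q^+(z)=z^m\,Q(\sqrt2z-\sqrt m)\,Q(\sqrt2z+\sqrt m),\qquad
G(z)=Q^+(z)e^{-z^2}.
\]
For large $m$, the even polynomial $Q^+$ has $2^{q+1}-1$ distinct zeros of the
required kind. Since $G$ is even, $\Omega_0[G]=0$. In the variable
$y=\sqrt2z-\sqrt m$, the function $G$ is a constant multiple of $Q(y)F_m(y)$,
where
\[
F_m(y)=\Bigl(1+\frac y{\sqrt m}\Bigr)^me^{-\sqrt m\,y-y^2/2}\,
\frac{Q(y+2\sqrt m)}{Q(2\sqrt m)}.
\]
Here $F_m\to e^{-y^2}$ locally uniformly in $\C$. For large $m$ and
$y\geq-\sqrt m$ we have $|F_m(y)|\leq e^{-y^2/2}(1+|y|)^{\deg Q}$. So $QF_m$ is
uniformly bounded where $z\geq0$. Since $G$ is even, it is uniformly bounded on
all of $\R$. By Lemma \ref{lem:limit}, $\sup_\R\Omega_a[G]<\epsilon$ at every
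positive zero $a$ of $Q^+$ when $m$ is large. The negative zeros follow by
symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $Q$ from Lemma \ref{lem:double} with $\epsilon=\eta/(2K)$. For even
$m\geq n_0$, let $\pi^*$ be the monic multiple of $(1-z^2/m)^mQ(z)$. For large
$m$ it has $2^q+1=K$ distinct zeros, of which $\pm\sqrt m$ are the outermost.
The functions $F_m(z)=(1-z^2/m)^m$ converge to $e^{-z^2}$ locally uniformly, and
$0\leq F_m\leq e^{-z^2}$ on $Y_m=[-\sqrt m,\sqrt m]$. By Lemma
\ref{lem:limit}, each inner sum in \eqref{eq:odd} is less than $\epsilon$ on
$Y_m$ when $m$ is large. Hence $\kappa\leq1+\eta$.
\end{proof}

We close with the practical scope of these results. They concern worst-case
relative errors in the weights. They do not conflict with the accuracy of the
second form on the smooth test function of \cite{SV}, since errors in its
numerator and denominator can offset each other. For constant data they do so
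exactly. Also, the bound of Theorem \ref{thm:equal}(a) says nothing until
$n>400$, although Proposition \ref{prop:cheb} shows a large effect much earlier
at the ends of the Chebyshev interval. What the theorems exclude is a guarantee
for all multiplicities at a fixed precision. With equal multiplicities on four
or more real points, or with any multiplicities when $K-1$ is not a power of
two, an error bound for all data that rests on the relative accuracy of the
weights requires a number of correct digits that grows at least linearly with
$n$.

\begin{thebibliography}{99}

\bibitem{BCG} L.~Bouthat, \'A.~Ch\'avez, and S.~R. Garcia.
Hunter's positivity theorem and random vector norms. arXiv:2403.10314, 2024.

\bibitem{Butcher} J.~C. Butcher, R.~M. Corless, L.~Gonzalez-Vega, and
A.~Shakoori. Polynomial algebra for Birkhoff interpolants.
\emph{Numer. Algorithms}, 56:319--347, 2011.

\bibitem{Camargo} A.~P. Camargo. On the condition number of Newton
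interpolation: Chebyshev points and monotonically ordering.
\emph{J. Approx. Theory}, 287:105876, 2023.

\bibitem{CKP} J.~M. Carnicer, Y.~Khiar, and J.~M. Pe\~na. Optimal stability of
the Lagrange formula and conditioning of the Newton formula.
\emph{J. Approx. Theory}, 238:52--66, 2019.

\bibitem{DNP} Do Van Toan, Nguyen Ngoc Tu, and Phung Van Manh. Exponential
growth of the condition number of Newton interpolation on the unit circle.
arXiv:2612.12279, 2026.

\bibitem{FCH} C.~Fuda, R.~Campagna, and K.~Hormann. On the numerical stability
of linear barycentric rational interpolation. \emph{Numer. Math.}, 2022.
doi:10.1007/s00211-022-01316-w.

\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of
convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.

\bibitem{Higham} N.~J. Higham. The numerical stability of barycentric Lagrange
interpolation. \emph{IMA J. Numer. Anal.}, 24:547--556, 2004.

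\bibitem{Hunter} D.~B. Hunter. The positive-definiteness of the complete
symmetric functions of even order. \emph{Math. Proc. Cambridge Philos. Soc.},
82:255--258, 1977.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358,
2007.

\bibitem{MC} W.~F. Mascarenhas and A.~P. de Camargo. On the backward stability
of the second barycentric formula for interpolation. arXiv:1310.2516, 2013.

\bibitem{NaV} R.~Navarrete and D.~Viswanath. Accuracy and stability of
inversion of power series. arXiv:1408.2376, 2014.

\bibitem{NeV} O.~Nevanlinna and T.~Vesanen. Multicentric representation of
piecewise constant holomorphic functions and Hermite interpolation.
arXiv:2511.07174, 2025.

\bibitem{SV} B.~Sadiq and D.~Viswanath. Barycentric Hermite interpolation.
\emph{SIAM J. Sci. Comput.}, 35(3):A1254--A1270, 2013. arXiv:1105.3466.

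\bibitem{SW} C.~Schneider and W.~Werner. Hermite interpolation: the barycentric
approach. \emph{Computing}, 46:35--51, 1991.

\bibitem{XH} S.~Xiang and G.~He. On fast implementation of higher order
Hermite--Fej\'er interpolation. arXiv:1406.1083, 2014.

\end{thebibliography}

\end{document}
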